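\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\Rn}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title[Detection and estimation of set signals]{Detection and estimation of set signals: an exact equivalence for every Vapnik--Chervonenkis class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unknown set is observed through noisy labels attached to the $n$ points of a design. For classes of segments, Brunel found that the minimax rate of estimation and the separation rate for detection coincide. He suggested that estimation rates in general result from a detection term and a complexity term. We prove this principle, with exact leading constants, for every class of finite Vapnik--Chervonenkis dimension $V$ and every known design distribution. Up to factors $1\pm\eps$ in the loss and in the sample size, and an additive term of order $V/n$, the minimax risk equals the separation radius for testing against the least favorable null set. Both are given by $\Delta(\kappa n)$, where $\kappa$ is the Kullback--Leibler information of one label and $\Delta$ is a geometric functional that does not involve the noise. We deduce the exact asymptotic minimax risk for convex polytopes, and for half-spaces under the least favorable design.

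\medskip
\noindent\textsc{R\'esum\'e.} Un ensemble inconnu est observ\'e \`a travers des \'etiquettes bruit\'ees. Pour toute classe de Vapnik--Chervonenkis de dimension $V$, nous montrons que le risque minimax d'estimation et le rayon de d\'etection le plus d\'efavorable co\"incident au premier ordre, \`a un terme en $V/n$ pr\`es, et nous en donnons une expression g\'eom\'etrique.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Set signals}

We observe a design $X_1,\ldots,X_n$ and labels $Y_1,\ldots,Y_n$. Given the design, the labels are independent and
\begin{equation}\label{Model}
Y_i\sim Q_1\ \text{ if } X_i\in G,\qquad Y_i\sim Q_0\ \text{ if } X_i\notin G.
\end{equation}
The laws $Q_0\neq Q_1$ on $\R$ are known. The set $G$ is an unknown member of a class $\C$ of measurable sets whose Vapnik--Chervonenkis (VC) dimension is at most $V$, where $V\geq 1$. Let $\bar Q=(Q_0+Q_1)/2$, let $\tau$ be the total variation distance between $Q_0$ and $Q_1$, and let $\kappa=\KL(Q_1\|Q_0)$.

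\begin{condition}\label{A1}
The map $y\mapsto 1-y$ exchanges $Q_0$ and $Q_1$. These laws are equivalent and, for a constant $M$, the function $\ell=\ln(dQ_1/dQ_0)$ satisfies $\int e^{\ell^2/(M\tau^2)}\,d\bar Q\leq 2$.
\end{condition}

This assumption is in force throughout. It holds in the regression model $Y_i=\one(X_i\in G)+\xi_i$ with centered Gaussian noise of variance $\sigma^2$. There $\kappa=1/(2\sigma^2)$, and $M$ is universal for $\sigma\geq1$. It also holds for binary labels flipped with probability $\omega\in(0,1/2)$, where $\kappa=(1-2\omega)\ln\frac{1-\omega}{\omega}$. We consider two designs:
\begin{enumerate}
\item[(RD)] the $X_i$ are i.i.d. with an arbitrary known law $P$;
\item[(DD)] the $X_i$ are arbitrary fixed points, $P$ is their empirical measure, and the noise is Gaussian.
\end{enumerate}

Brunel \cite{Bru18} studied segments of $[0,1]$. For the class of all segments, both the minimax risk and the smallest detectable length are of order $(\ln n)/n$. For segments containing $0$, both are of order $1/n$. The logarithm also disappears from the risk when the segments are long. From these results and those of \cite{Bru13} on polytopes, he drew the heuristic that an estimation rate is set by whichever is larger of a detection term and a complexity term, the latter being $1/n$ for parametric classes. Our purpose is to make this heuristic a theorem.

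The general theory of Model \eqref{Model} gives orders of magnitude. Entropy methods \cite{Bir83,YB99} lose constant factors. For VC classes with bounded label noise, Massart and N\'ed\'elec \cite{MN06} obtained a bound of order $(V/n)\ln(n/V)$ and showed that the logarithm is needed for some classes. Gin\'e and Koltchinskii \cite{GK06} refined it through Alexander's capacity. Zhivotovskiy and Hanneke \cite{ZH18} described the distribution-free risk by a local entropy, up to constants and under a regularity condition.

Exact constants are known for particular families, for example in the detection of intervals and geometric shapes \cite{ADH05,CW13} and in variable selection \cite{BNST18}. General bounds for detection appear in \cite{ABDL10}. The work closest in spirit to ours is that of Lee, Pernice, Rajaraman and Zadik \cite{LPRZ25}, which follows \cite{MNSSZ23}. They find the limiting error for a planted copy of any weakly dense graph. For arbitrary families of sets of equal size, they locate the minimax recovery thresholds up to a constant factor in the noise density. Their noise is one-sided, so their model and ours do not overlap. We know of no earlier result giving the leading constant in Model \eqref{Model} for a general class.

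\subsection{Definitions and notation}

We write $|A|=P(A)$, so that $|A\triangle B|$ is the distance between two sets. For any measurable set $G$, $\PP_G$ is the law of the observations. Estimators and tests may be randomized, and estimators may take values outside $\C$. The minimax risk is
\[
\Rn_n=\Rn_n(\C)=\inf_{\hat G}\sup_{G\in\C}\E_G|\hat G\triangle G|.
\]

For a measurable set $K$ and $h>0$, we test $H_0:G=K$ against $H_1:G\in\C,\ |G\triangle K|\geq h$. In \cite{Bru18}, $K=\emptyset$. A general statement must allow every $K$, because replacing $\C$ by $\{G\triangle K:G\in\C\}$ does not change $\Rn_n$. We therefore set
\[
\gamma_n(h)=\sup_K\ \inf_{\phi}\Big(\PP_K[\phi=1]+\sup_{G\in\C,\ |G\triangle K|\geq h}\PP_G[\phi=0]\Big),
\]
where $\phi$ ranges over tests and an empty supremum is zero. The \emph{separation radius} at level $\alpha$ is $\rho_n(\alpha)=\inf\{h>0:\gamma_n(h)<\alpha\}$.

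A finitely supported probability measure $\pi$ on $\C$ is \emph{$t$-spread around $K$} if
\begin{equation}\label{spread}
\int \exp\big(t|G\triangle K|-t|G\triangle K'|\big)\,d\pi(G)\leq 2\qquad\text{for every measurable set }K'.
\end{equation}
Thus no other center is much closer than $K$ to a random member of the class, except with exponentially small probability. The \emph{spread radius} of $\C$ is
\[
\Delta(t)=\sup\Big\{\min_{G\in\operatorname{supp}\pi}|G\triangle K|\ :\ K\text{ measurable},\ \pi\text{ is $t$-spread around }K\Big\}.
\]
It depends only on $P$ and $\C$. By Jensen's inequality, a $t$-spread measure is $t'$-spread for $t'\leq t$, so $\Delta$ is nonincreasing. Condition \eqref{spread} is a metric relative of Talagrand's spread condition \cite{Tal10}. With $1$ in place of $2$, it is the optimality condition of rate-distortion theory \cite{Csi74}.

\subsection{Outline and Contributions}

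Section \ref{Sec:Detection} shows that the separation radius is $\Delta(\kappa n)$ to first order (Theorem \ref{ThmTest}). Section \ref{Sec:Estimation} shows the same for the minimax risk (Theorem \ref{ThmEst}). Both results are non-asymptotic, and their constants do not depend on the class, its dimension or the design. We then deduce the equivalence of the two problems (Corollaries \ref{Cor1} and \ref{Cor2}) and compute exact constants in examples (Theorems \ref{ThmPoly} and \ref{ThmWorst}). Section \ref{Sec:Discussion} discusses the scope of the results, and Section \ref{Sec:Proofs} contains the proofs.

\section{Detection of a set}\label{Sec:Detection}

In this section and the next, $\eps\in(0,1/2]$ is arbitrary. The constant $C_\eps$ depends only on $\eps$ and $M$ under (RD), and only on $\eps$ under (DD).

\begin{theorem}\label{ThmTest}
Let Model \eqref{Model} hold, with design (RD) or (DD), and let $n\geq1$.
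\begin{enumerate}
\item If $h<\Delta((1+\eps)\kappa n)$, then $\gamma_n(h)\geq e^{-C_\eps V}$.
\item If $x\geq0$ and $h\geq(1+\eps)\Delta((1-\eps)\kappa n)+C_\eps\dfrac{V+x}{\kappa n}$, then $\gamma_n(h)\leq e^{-x}$.
\end{enumerate}
\end{theorem}

The first bound does not depend on $n$. For a fixed class, it excludes consistent tests below the spread radius. To prove it, we show that the mixture of the laws $\PP_G$ over a spread measure has divergence at most $C_\eps V$ from $\PP_K$. A covering argument gives this up to a logarithmic factor. We remove that factor by showing that the part of $G\triangle K$ revealed by the data lies mostly in a small set determined by $G$.

\section{Estimation of a set}\label{Sec:Estimation}

\subsection{Estimation in an arbitrary class}

\begin{theorem}\label{ThmEst}
Let Model \eqref{Model} hold, with design (RD) or (DD). For all $n\geq 1$,
\[
\Delta\big((1+\eps)\kappa n\big)-C_\eps\frac{V}{\kappa n}\ \leq\ \Rn_n\ \leq\ (1+\eps)\,\Delta\big((1-\eps)\kappa n\big)+C_\eps\frac{V}{\kappa n}.
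\]
Under (RD), there is an estimator $\hat G$ such that, for all $G\in\C$ and $x\geq0$,
\begin{equation}\label{dev}
\PP_G\Big[|\hat G\triangle G|>(1+\eps)\Delta\big((1-\eps)\kappa n\big)+C_\eps\frac{V+x}{\kappa n}\Big]\leq e^{-x}.
\end{equation}
\end{theorem}

To first order, the noise therefore enters only through $\kappa$. Under (DD), the theorem describes the minimax Hamming risk for an arbitrary family of binary vectors in Gaussian noise.

The upper bound has three steps. On a small ball of $\C$, an optimal rate-distortion code yields an estimator that succeeds with a small probability. Reverse hypercontractivity raises this probability without changing the leading constant. Finally, an optimal algorithm for noiseless learning, run on artificial labels, finds the ball without using up the sample.

Eliminating $\Delta$ gives the announced principle.

\begin{corollary}\label{Cor1}
Under (RD), let $n\geq2$ and $n'=\lfloor(1-\eps)n\rfloor$. For all $x\geq0$,
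\[
\Rn_n\leq(1+\eps)\rho_{n'}\big(e^{-C_\eps V}\big)+C_\eps\frac{V}{\kappa n},\qquad
\rho_n(e^{-x})\leq(1+\eps)\Rn_{n'}+C_\eps\frac{V+x}{\kappa n}.
\]
\end{corollary}

\begin{corollary}\label{Cor2}
Under (RD), fix $P$, $\C$ and the noise.
\begin{enumerate}
\item The following are equivalent: $\Rn_n=O(1/n)$; $t\Delta(t)$ is bounded; $\gamma_n(h_n)\to0$ whenever $nh_n\to\infty$.
\item Suppose that $n\Rn_n\to\infty$, and that $\Rn_m/\Rn_n\to1$ whenever $n\to\infty$ and $m/n\to1$. Then $\Rn_n\sim\Delta(\kappa n)$, and $\Rn_n$ is the exact detection threshold: $\gamma_n(c\Rn_n)\to0$ for $c>1$, while $\liminf\gamma_n(c\Rn_n)>0$ for $0<c<1$.
\end{enumerate}
\end{corollary}

When $V$ grows, the level in Corollary \ref{Cor1} has to be exponentially small in $V$.

\begin{proposition}\label{PropLevel}
Fix the noise and a sequence $0\leq x_V=o(V)$. There are classes of VC dimension at most $V$, designs (RD) and sample sizes $n=n_V$ such that, as $V\to\infty$,
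\[
n\rho_n(e^{-x_V})/V\to0\qquad\text{and}\qquad n\Rn_{2n}/V\to\infty.
\]
\end{proposition}

\subsection{Estimation of a polytope}

Let $\mathcal P_r$ be the class of $d$-dimensional convex polytopes in $[0,1]^d$ with at most $r$ facets. Let $\mathcal P_r(\mu)$ consist of those with volume at least $\mu$, where $0<\mu<1/d!$.

\begin{theorem}\label{ThmPoly}
Fix the noise and let the design be (RD), uniform on $[0,1]^d$.
\begin{enumerate}
\item If $d\geq1$ and $r\geq d+1$, then $\Rn_n(\mathcal P_r)\sim\dfrac{d\ln n}{\kappa n}$. The same holds for polytopes with at most $r$ vertices.
\item If $d\geq2$ and $r\geq d+2$, then $\Rn_n(\mathcal P_r(\mu))\sim(d-1)(r-d-1)\dfrac{\ln\ln n}{\kappa n}$. For $r=d+1$, the risk is $O(1/n)$.
\end{enumerate}
\end{theorem}

The first part gives the constant in the rate of \cite{Bru13}. It equals $2d\sigma^2$ for Gaussian noise, whatever the number of vertices. The second part shows that the rate $1/n$, anticipated in \cite{Bru18} under a volume constraint, holds for simplices and fails with one more facet. The null set used in the lower bound is then a simplex. Iterated logarithms also occur for monotone step functions \cite{GHZ20}.

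\subsection{Estimation under the least favorable design}

\begin{theorem}\label{ThmWorst}
Let the design be (RD).
\begin{enumerate}
\item If $\kappa n/V\to\infty$ with $M$ bounded, the supremum of $\Rn_n(\C)$ over all $P$ and all classes of VC dimension at most $V$ is equivalent to $\dfrac{V}{\kappa n}\ln\dfrac{\kappa n}{V}$.
\item For fixed noise and the class $\mathcal H_d$ of closed half-spaces of $\R^d$, $d\geq2$,
\[
\sup_P\Rn_n(\mathcal H_d)\sim\Big\lfloor\frac d2\Big\rfloor\frac{\ln n}{\kappa n}.
\]
\end{enumerate}
\end{theorem}

\section{Conclusion and discussion}\label{Sec:Discussion}

Table \ref{Table1} collects the constants. By Theorem \ref{ThmTest}, each entry divided by $\kappa n$ is also a detection threshold.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Class and design & $\kappa n\Rn_n$\\
\hline
$\mathcal P_{d+1}(\mu)$, uniform design & $O(1)$\\
$\mathcal P_r(\mu)$ with $d\geq 2$, $r\geq d+2$, uniform design & $(d-1)(r-d-1)\ln\ln n$\\
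$\mathcal P_r$, uniform design & $d\ln n$\\
Half-spaces with $d\geq2$, worst design & $\lfloor d/2\rfloor\ln n$\\
VC dimension $V$, worst class and design & $V\ln(\kappa n/V)$\\
\hline
\end{tabular}
\caption{Asymptotic minimax risks.}\label{Table1}
\end{table}

The mechanism found in \cite{Bru18} for segments is thus the only one that can slow down a VC class. If the risk is much larger than $V/(\kappa n)$, then some family of members of the class lies at about that distance from a single set and cannot be reliably distinguished from it.

Our results do not identify the constant when the risk is of order $V/(\kappa n)$. The estimator uses both $P$ and the noise law, and we make no claim about its computational cost. We do not know whether the same constants can be attained when $P$ is unknown.

\section{Proofs}\label{Sec:Proofs}

\subsection{Preliminaries}

Until Section \ref{Sec:DD} the design is (RD), and $C,c$ are positive constants depending only on $M$. Let $\chi^2=\int(e^\ell-1)^2dQ_0$. Assumption \ref{A1} and Pinsker's inequality give
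\begin{equation}\label{noise}
\int\ell^2e^{4|\ell|}d\bar Q\leq C\tau^2,\qquad 2\tau^2\leq\kappa\leq\chi^2\leq C\tau^2\leq C.
\end{equation}
Replacing $Y_i$ by $1-Y_i$ whenever $X_i\in K$ turns $\PP_G$ into $\PP_{G\triangle K}$. The map $G\mapsto G\triangle K$ preserves distances and VC dimension, so any center $K$ can be moved to $\emptyset$.

The function $H(a)=V\ln(e+\kappa na/V)$ is increasing and concave. For $0<y\leq1$,
\begin{equation}\label{H}
H(a/y)\leq H(a)+V\ln(1/y),\qquad H(a)\leq y\kappa na+V\ln(e^2/y).
\end{equation}
We use four published results.
\begin{enumerate}
\item[(F1)] (Haussler \cite{Hau95}.) Under any probability measure, a subfamily of $\C$ with pairwise distances greater than $u\in(0,1]$ has at most $e(V+1)(2e/u)^V$ members. Hence, for a finite measure $\mu$ and a set $T$, every $u$-separated family of traces $G\cap T$ has log-cardinality at most $CV\ln(e+\mu(T)/u)$. A maximal such family is a $u$-net.
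\item[(F2)] (Hanneke \cite{Han16}.) There is a rule which, given $m$ i.i.d. points from $P$ labeled without noise by some $G\in\C$, returns a set $U$ such that $|U\triangle G|\leq C(V+x)/m$ with probability at least $1-e^{-x}$.
\item[(F3)] (Mossel, Oleszkiewicz and Sen \cite[Corollary 1.11]{MOS13}.) On a product probability space, let $T$ be the Markov operator that resamples each coordinate independently with probability $2a$, where $0<a<1/2$. Then $\|Tf\|_{-a}\geq\|f\|_a$ for $f>0$. This is stated for finite spaces and extends by approximation. In particular, $\E(Tf)^{-a}\leq1/\E f$ for $0\leq f\leq1$.
\item[(F4)] (Tensorization of entropy \cite[Chapter 4]{BLM13}.) Let $f>0$ be a function of independent variables, and let $f_i>0$ be functions that do not depend on the $i$-th variable. Then
\[
\E\Big[f\ln\frac f{\E f}\Big]\leq\sum_i\E\Big[f\ln\frac f{f_i}-f+f_i\Big]\leq\sum_i\E\frac{(f-f_i)^2}{f_i}.
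\]
\end{enumerate}
We also need a standard hold-out bound.

\begin{lemma}\label{Select}
Let $K_1,K_2,\ldots$ be a finite or infinite list of sets, and let $0<\eps\leq1$. Using only those of $k$ observations that fall in $\bigcup_jK_j$, one can select $\hat K$ from the list with the following property. For every measurable $G$ and $x\geq0$, with $\PP_G$-probability at least $1-e^{-x}$,
\[
|\hat K\triangle G|\leq(1+\eps)|K_j\triangle G|+C\frac{1+x+\ln j}{\eps\kappa k}\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
The function $\psi=\operatorname{sign}(\ell)/\tau$ has mean $1$ under $Q_1$ and $-1$ under $Q_0$. Let $S(K)=\sum_i\psi(Y_i)\one_K(X_i)$ and $d_j=|K_j\triangle G|$. Then $S(G)-S(K_j)$ is a sum of $k$ independent terms bounded by $1/\tau$, each with mean $d_j$ and second moment at most $d_j/\tau^2$. Take $\lambda=\eps\tau^2/3$. Chernoff's bound with parameter $\pm\lambda$ and a union bound show that, with probability at least $1-e^{-x}$,
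\[
|S(G)-S(K_j)-kd_j|\leq\eps kd_j/3+(x+\ln(4j^2))/\lambda\qquad\text{for all }j.
\]
Let $\hat\jmath$ maximize $S(K_j)-\ln(4j^2)/\lambda$. On this event,
\[
(1-\eps/3)kd_{\hat\jmath}\leq(1+\eps/3)kd_j+2(x+\ln(4j^2))/\lambda.\qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{ThmTest} and \ref{ThmEst}}

Move the center to $\emptyset$. Draw $A$ from a finitely supported prior $\pi$, then draw observations from $\PP_A$. Let $p_m(x)$ be the posterior probability that $x\in A$ after $m$ observations. Set
\[
q_m=\E\int p_m^2\,dP=\E\int_Ap_m\,dP,\qquad D_m=\KL\Big(\int\PP_A^{(m)}d\pi(A)\,\Big\|\,\PP_\emptyset^{(m)}\Big),
\]
where the superscript is the sample size. Since $p_m(x)$ is a martingale, $q_m$ is nondecreasing. Since the posterior mean minimizes squared error, every set $\hat A$ computed from $m$ observations satisfies
\begin{equation}\label{bayes}
\E|\hat A\triangle A|\geq\E|A|-q_m.
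\end{equation}
Convexity gives $D_m\leq\kappa m$. The chain rule and Pinsker's inequality give
\begin{equation}\label{incr}
D_{m+1}-D_m\geq2\tau^2q_m\geq c\kappa q_m.
\end{equation}
This passage from divergence to estimation error is familiar from work on all-or-nothing transitions \cite{NZ20}.

\begin{lemma}\label{KLlemma}
Let $1\leq m\leq2n$ and $0<\eps\leq1$, and let $\pi$ be $(1+\eps)\kappa m$-spread around $\emptyset$. For every choice of measurable subsets $T_A\subseteq A$,
\[
D_m\leq\frac C\eps H(\E|T_A|)+C\kappa n\,\E\int_{A\setminus T_A}p_{m-1}\,dP.
\]
In particular, $D_m\leq C\eps^{-1}H(\E|A|)$.
\end{lemma}

\begin{proof}
Let $\Lambda(S)=\sum_{i\leq m}\one_S(X_i)\ell(Y_i)$ and $L=\int e^{\Lambda(A')}d\pi(A')$, so that $D_m=\E\ln L$. Let $N(A')$ count the design points in $A'\cap(A\setminus T_A)$, and let $a=\ln(1+\chi^2)\leq C\kappa$. Jensen's inequality under the posterior gives
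\begin{equation}\label{split}
\ln L\leq a\sum_{i\leq m}\one_{A\setminus T_A}(X_i)p_m(X_i)+\ln\int e^{\Lambda(A')-aN(A')}d\pi(A').
\end{equation}
By Bayes' formula, $p_m(X_m)\leq(1+e^{\ell(Y_m)})p_{m-1}(X_m)$. By exchangeability, the first term in \eqref{split} therefore has mean at most $C\kappa n\,\E\int_{A\setminus T_A}p_{m-1}dP$.

In the second term, use Jensen's inequality to average the labels outside $T_A$ inside the logarithm. The mean of $e^\ell$ is $1$ under $Q_0$ and $e^a$ under $Q_1$. So this term has mean at most $\E\ln\int e^{\Lambda(A'\cap T_A)}d\pi(A')$. Now fix $A$. Write $T=T_A$ and $t=(1+\eps)\kappa m$, and let $\mathcal T$ be the family of traces $A'\cap T$ with $A'\in\operatorname{supp}\pi$. By concavity of $H$, it suffices to prove
\begin{equation}\label{two}
\ln\int e^{t|A'\cap T|}d\pi(A')\leq CH(|T|),\qquad\E_A\max_{S\in\mathcal T}\big(\Lambda(S)-t|S|\big)\leq\frac C\eps H(|T|).
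\end{equation}

For the first bound, take a $V/(\kappa n)$-net of $\mathcal T$ with at most $e^{CH(|T|)}$ members. If $S$ is the net point of $A'\cap T$, then
\[
|A'\cap T|=|A'|-|A'\triangle S|+|(A'\cap T)\triangle S|\leq|A'|-|A'\triangle S|+V/(\kappa n).
\]
Summing \eqref{spread} over the net gives the bound.

For the second, we use offset symmetrization, as in \cite{ZH18}. For $S\subseteq T$ we may write $\Lambda(S)=\sum_i\one_S(X_i)\zeta_i$, where the $\zeta_i$ are i.i.d., independent of the design, and distributed as $\ell$ under $Q_1$. Let $(X_i')$ be an independent copy of the design. The expectation in \eqref{two} is at most the expected maximum of
\[
\sum_{i\leq m}\big(\one_S(X_i)\zeta_i-(1+\eps)\kappa\one_S(X_i')\big).
\]
Condition on the unordered pairs $\{X_i,X_i'\}$, and put $\mu=\kappa\sum_i(\delta_{X_i}+\delta_{X_i'})$. The sum equals $W(S)-\eps\mu(S)/2$, where $W$ is centered and $W(\emptyset)=0$. Only pairs meeting $S\triangle S'$ contribute to $W(S)-W(S')$, each with subgaussian norm at most $C\sqrt\kappa$. Hence
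\[
\E e^{\lambda(W(S)-W(S'))}\leq e^{C\lambda^2\mu(S\triangle S')},\qquad\lambda\in\R.
\]
Let $B=V\ln(e+\mu(T)/V)$, and take a $V$-net of $\mathcal T$ for $\mu$ with at most $e^{CB}$ members. Choosing $\lambda=c\eps$ shows that the maximum of $W-\eps\mu/2$ on the net has mean at most $CB/\eps$. Moving to the net changes $\mu(S)$ by at most $V$. By Dudley's inequality and (F1), the largest resulting change in $W$ has mean at most
\[
C\int_0^{\sqrt V}\sqrt{V\ln(e+\mu(T)/u^2)}\,du\leq CB.
\]
Finally, $\E\mu(T)\leq4\kappa n|T|$, so $\E B\leq CH(|T|)$.
\end{proof}

\begin{lemma}\label{Entropy}
Let $j\geq1$ and $w_A(x)=\E[p_j(x)\mid A]$. Then
\[
\E\int_Ap_j\ln_+(p_j/w_A)\,dP\leq Cj(q_j-q_{j-1})+q_j.
\]
\end{lemma}

\begin{proof}
Fix $x$ with $p_0(x)>0$, and omit it from the notation. Apply (F4) conditionally on $A$, with $f=p_j$ and with $f_i$ the posterior probability computed without observation $i$. Since $p_j/p_{j-1}\leq e^{|\ell(Y_j)|}$,
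\begin{align*}
\E\Big[\one_Ap_j\ln\frac{p_j}{w_A}\Big]&\leq j\,\E\Big[\one_A\frac{(p_j-p_{j-1})^2}{p_{j-1}}\Big]=j\,\E\Big[\frac{p_j}{p_{j-1}}(p_j-p_{j-1})^2\Big]\\
&\leq j\,\E\big[e^{|\ell(Y_j)|}(p_j-p_{j-1})^2\big].
\end{align*}
Condition on $X_j$ and the first $j-1$ observations. Then $Y_j$ has density $g=1-u+ue^\ell$ with respect to $Q_0$, where $u=p_{j-1}(X_j)$. Moreover $p_j-p_{j-1}=v(e^\ell-1)/g$, evaluated at $Y_j$, where $v$ is the conditional covariance of $\one_A(x)$ and $\one_A(X_j)$. By \eqref{noise} and the Cauchy--Schwarz inequality,
\[
\int e^{|\ell|}\frac{(e^\ell-1)^2}g\,dQ_0\leq C\tau^2,\qquad\int\frac{(e^\ell-1)^2}g\,dQ_0\geq4\tau^2.
\]
So the factor $e^{|\ell(Y_j)|}$ above can be replaced by a constant. Integrate over $x$, using $\E\int(p_j-p_{j-1})^2dP=q_j-q_{j-1}$. To conclude, note that $p\ln_+(p/w)\leq p\ln(p/w)+w$ and $\E\int_Aw_A\,dP=q_j$.
\end{proof}

\begin{lemma}\label{Strong}
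If $\pi$ is $(1+\eps)\kappa n$-spread around $\emptyset$, then $D_n\leq C_\eps V$ and $q_n\leq C_\eps V/(\kappa n)$.
\end{lemma}

\begin{proof}
Let $m\geq0$ and $k\geq1$ be integers with $m+3k\leq(1+\eps/2)n$, and put $\beta=n/k\geq1$. We first show that
\begin{equation}\label{recD}
D_m\leq\tfrac12D_{m+3k}+C_\eps\beta^2V.
\end{equation}
Let $q=q_{m+2k}$. By \eqref{incr}, $\kappa nq\leq C\beta D_{m+3k}$. Choose $j\in\{m+1,\ldots,m+k\}$ with $q_j-q_{j-1}\leq q/k$. For $\delta\in(0,1)$, define $T_A=\{x\in A:w_A(x)\geq\delta^2\}$. Then $\E|T_A|\leq q/\delta^2$, and Lemma \ref{Entropy} gives
\begin{equation}\label{large}
\E\int_{A\setminus T_A}p_j\one(p_j\geq\delta)\,dP\leq\frac{C\beta q}{\ln(1/\delta)}.
\end{equation}

To treat small values of $p_j$, let $B_y=\{p_j\geq y\}$, so that $\E|B_y|\leq q/y^2$. Take a $V/(\kappa n)$-net of the traces of the class on $B_y$. Apply Lemma \ref{Select} to this net, with parameter $1$ and the next $k$ observations. Only observations in $B_y$ are used, so the true set may be regarded as $A\cap B_y$. We obtain $\hat A\subseteq B_y$ with
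\[
\E|\hat A\triangle(A\cap B_y)|\leq CH(q/y^2)/(\kappa k).
\]
Now $|\hat A\triangle A|=|A|-|A\cap B_y|+|\hat A\triangle(A\cap B_y)|$, and $q_{j+k}\leq q$. So \eqref{bayes} yields $\E|A\cap B_y|\leq q+CH(q/y^2)/(\kappa k)$. By \eqref{H},
\begin{equation}\label{small}
\E\int_Ap_j\one(p_j<\delta)\,dP\leq\int_0^\delta\E|A\cap B_y|\,dy\leq\delta q+\frac{C\delta H(q/\delta^2)}{\kappa k}.
\end{equation}

Since $(1+\eps/3)(j+1)\leq(1+\eps)n$, Lemma \ref{KLlemma} applies at sample size $j+1$ with parameter $\eps/3$. Together with \eqref{large} and \eqref{small}, it gives
\[
D_m\leq D_{j+1}\leq C(\eps^{-1}+\beta\delta)H(q/\delta^2)+C\beta\Big(\delta+\frac\beta{\ln(1/\delta)}\Big)D_{m+3k}.
\]
Take $\delta=e^{-C_1\beta^2}$, with $C_1$ so large that $\beta\delta\leq1$ and the last term is at most $D_{m+3k}/4$. By \eqref{H},
\[
H(q/\delta^2)\leq Cy\beta D_{m+3k}+V\ln(e^2/y)+2C_1\beta^2V.
\]
Choosing $y=c\eps/\beta$ proves \eqref{recD}.

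Now set $m_1=n+\lfloor\eps n/4\rfloor$, $k_i=\lfloor\eps n/(24i^2)\rfloor$ and $m_{i+1}=m_i+3k_i$. All the $m_i$ are at most $(1+\eps/2)n$. While $k_i\geq1$, \eqref{recD} gives $D_{m_i}\leq D_{m_{i+1}}/2+C_\eps i^4V$. At the first $i$ with $k_i=0$, we have $D_{m_i}\leq2\kappa n\leq C_\eps i^2$. Hence $D_n\leq D_{m_1}\leq C_\eps V$. The bound on $q_n$ follows from \eqref{incr} if $\eps n\geq4$, and from $q_n\leq1$ otherwise.
\end{proof}

Let $h<\Delta((1+\eps)\kappa n)$. After recentering, there is a prior satisfying the hypothesis of Lemma \ref{Strong} and supported on $\{|A|\geq h\}$. The Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy09} gives $\gamma_n(h)\geq e^{-D_n}/2$, and \eqref{bayes} gives $\Rn_n\geq h-q_n$. Both lower bounds follow. \hfill$\blacksquare$

\subsection{Proof of the upper bounds in Theorems \ref{ThmTest} and \ref{ThmEst}}

\subsubsection*{Reductions}

We first prove \eqref{dev}, which implies the risk bound by integration. Distances are at most $1$, so we may assume that $V/(\kappa n)\leq1/4$, $\eps n\geq1$ and $x\leq\kappa n$.

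We may also assume that $\C$ is finite. Indeed, $\C$ has a finite $u$-net for every $u>0$, and sets at distance $u$ give laws within total variation $nu$. For small enough $u$, \eqref{dev} at $x+1$ on the net implies \eqref{dev} at $x\leq\kappa n$ on $\C$, with a larger constant.

We then replace the design space by the finite set of atoms generated by $\C$. This does not increase $\Delta$. The left side of \eqref{spread} is convex in the proportions of the atoms covered by $K'$, so its maximum is attained at a union of atoms.

For $1/2\leq s\leq1$, let $\mathcal E_s$ be the experiment with $n_s=\lfloor sn\rfloor$ observations and label laws $Q_b^s=sQ_b+(1-s)\bar Q$, $b=0,1$. These laws satisfy Assumption \ref{A1} with constant $4M$. With $u=\tanh(\ell/2)$, their divergence is
\[
\kappa_s=\int su\ln\frac{1+su}{1-su}\,d\bar Q.
\]
Its derivative in $s$ lies between $0$ and $\int(u\ell+2\sinh^2(\ell/2))\,d\bar Q\leq C\kappa$. Using also Pinsker's inequality, we get
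\begin{equation}\label{kappas}
\max\big(c,1-C(1-s)\big)\,\kappa\leq\kappa_s\leq\kappa.
\end{equation}

We can simulate $\mathcal E_s$ from $\mathcal E_{s+\eps}$ as follows. Take the first $n_s$ observations, and replace each one independently, with probability $\eps/(s+\eps)$, by a draw from $P\otimes\bar Q$. We call this \emph{degrading} the sample. In the next three lemmas, $\eps>0$ is arbitrary, provided that all indices of experiments lie in $[1/2,1]$.

\subsubsection*{Raising the probability of success}

Reverse hypercontractivity is used here to enlarge an event, an idea from \cite{LHV19}.

\begin{lemma}\label{Boost}
Let $\C'\subseteq\C$. Suppose that an estimator in $\mathcal E_s$ has error at most $r$ with probability at least $e^{-B}$, for every $G\in\C'$. Then there is an estimator in $\mathcal E_{s+\eps}$ which, for all $G\in\C'$ and $x\geq0$, has error at most
\[
(1+\eps)r+C\eps^{-3}\frac{1+B+x}{\kappa n}
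\]
with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
The claim is trivial if $\eps n<2$. Otherwise, degrade the first $n_s$ observations $Z$ repeatedly and independently. Apply the given estimator to each copy, to obtain $K_1,K_2,\ldots$. Select from this list by Lemma \ref{Select}, using the remaining observations, of which there are at least $\eps n/2$.

Fix $G\in\C'$. Let $f(Z')$ be the probability that the given estimator has error at most $r$ on a degraded sample $Z'$, and let $\bar f(Z)=\E[f(Z')\mid Z]$. The law $\nu$ of one degraded observation satisfies $\nu\leq2P\otimes\bar Q$. So the kernel that degrades one observation can be written as $(1-\eps/2)\Gamma+(\eps/2)\nu$, where $\Gamma$ is a Markov kernel sending the law of an original observation to $\nu$. Hence $\bar f=\Gamma^{\otimes n_s}Tf$, with $T$ as in (F3) and $a=\eps/4$. By Jensen's inequality and (F3), $\E\bar f^{-a}\leq e^B$.

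It follows that $\bar f\geq(e^{-B-x}/3)^{4/\eps}$, except with probability $e^{-x}/3$. Given $Z$, the first index $J$ with $|K_J\triangle G|\leq r$ has mean $1/\bar f$. By Markov's inequality, $\ln J\leq C(1+B+x)/\eps$, except with total probability $2e^{-x}/3$. Lemma \ref{Select} at level $x+\ln3$ completes the proof.
\end{proof}

\subsubsection*{Estimation in a ball}

\begin{lemma}\label{Local}
Let $\C'\subseteq\C$ lie within distance $r$ of a known set $U$. There is an estimator in $\mathcal E_{s+\eps}$ which, for all $G\in\C'$ and $x\geq0$, has error at most
\[
(1+\eps)\Delta(\kappa_sn_s)+C\eps r+C\eps^{-15}\frac{V+x}{\kappa n}
\]
with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
Let $b=\lceil\eps^{-4}\rceil$. The claim is trivial if $n_s<b^2$, so assume that $n_s\geq b^2$. Let $G$ have an arbitrary prior $\pi$ on $\C'$.

\emph{Step 1: the rate-distortion code.} For $t>0$, define
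\[
J(t)=\min_\nu\E[-\ln F_{\nu,t}(G)],\qquad F_{\nu,t}(G)=\sum_K\nu(K)e^{-t|G\triangle K|}.
\]
Here $\nu$ ranges over probability measures on all subsets of the finite design space. Differentiating at a minimizer $\nu$ toward a point mass gives
\begin{equation}\label{KKT}
\E\big[e^{-t|G\triangle K'|}/F_{\nu,t}(G)\big]\leq1\qquad\text{for every }K'.
\end{equation}
The $\nu$-average of the left side is $1$, so equality holds on the support of $\nu$.

Given $G$, draw $K_t=K$ with probability $\nu(K)e^{-t|G\triangle K|}/F_{\nu,t}(G)$, independently of the observations. Then $K_t$ has law $\nu$, and the law of $G$ given $K_t=K$ is
\[
\pi_K(G)=\pi(G)e^{-t|G\triangle K|}/F_{\nu,t}(G).
\]
By \eqref{KKT}, $\pi_K$ satisfies \eqref{spread} with $1$ in place of $2$. It therefore remains $t$-spread around $K$ when conditioned on any event of probability at least $1/2$. By the definition of $\Delta$,
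\begin{equation}\label{half}
\PP\big[|G\triangle K_t|\leq\Delta(t)\big]\geq1/2.
\end{equation}

Write $d(t)=\E|G\triangle K_t|$, and let $I$ denote mutual information. We have
\begin{equation}\label{J}
I(G;K_t)+td(t)=J(t)\leq tr,\qquad J(t')\leq J(t)+(t'-t)d(t).
\end{equation}
The equality follows from the law of $K_t$ given $G$. The first inequality follows by trying $\nu=\delta_U$, and it implies $d(t)\leq r$. The second follows by trying the same $\nu$ at $t'$ and applying Jensen's inequality to $F_{\nu,t'}(G)/F_{\nu,t}(G)=\E[e^{-(t'-t)|G\triangle K_t|}\mid G]$.

\emph{Step 2: the data nearly determine the code.} We sum increments of information, as in the area argument of \cite{MMU08}. Let
\[
k=\lfloor n_s/b\rfloor,\qquad\theta=\kappa_sk,\qquad t_j=(1+1/b)j\theta.
\]
Let $Z^j$ be the first $jk$ observations of $\mathcal E_s$. For $K=K_{t_j}$ and $i\leq j\leq b$, we have
\begin{equation}\label{golden}
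I(G;Z^i\mid K)=i\theta d(t_j)-\E\KL\Big(\int\PP_G^{(ik)}d\pi_K(G)\,\Big\|\,\PP_K^{(ik)}\Big).
\end{equation}
For $i=j$, the subtracted term is at most $CbH(r)$, by Lemma \ref{KLlemma} with parameter $1/b$ and concavity of $H$. Given $G$, the $j$-th block of $k$ observations is independent of $(Z^{j-1},K)$. Hence
\begin{align*}
I(G;Z^j)-I(G;Z^{j-1})&\geq I(G;Z^j\mid K)-I(G;Z^{j-1}\mid K)\\
&\geq\theta d(t_j)-CbH(r).
\end{align*}
On the other hand, \eqref{J} gives
\[
J(t_b)\leq t_1r+(1+1/b)\theta\sum_{j<b}d(t_j)\leq3\theta r+\theta\sum_{j\leq b}d(t_j).
\]
Thus $J(t_b)-I(G;Z^b)\leq B$, where $B=3\theta r+Cb^2H(r)$. By \eqref{H} with $y=b^{-3}$, we have $B\leq C\kappa nr/b+Cb^3V$. For $K=K_{t_b}$, \eqref{J} and \eqref{golden} now give
\[
I(G;K\mid Z^b)=I(G;K)+I(G;Z^b\mid K)-I(G;Z^b)\leq J(t_b)-I(G;Z^b)\leq B.
\]

\emph{Step 3: guessing the code.} Draw an estimator $\hat K$ from the conditional law of $K$ given $Z^b$. The divergence of the law of $(G,K)$ from that of $(G,\hat K)$ is at most $I(G;K\mid Z^b)\leq B$. Data processing for the event in \eqref{half} yields
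\[
\PP\big[|G\triangle\hat K|\leq\Delta(t_b)\big]\geq e^{-2B}/4.
\]
Since $k\geq b$, we have $t_b=(b+1)k\kappa_s\geq\kappa_sn_s$. The prior was arbitrary and $\C'$ is finite. By the minimax theorem, a single randomized estimator in $\mathcal E_s$ has error at most $\Delta(\kappa_sn_s)$ with probability at least $e^{-2B}/5$, for every $G\in\C'$. Lemma \ref{Boost} finishes the proof.
\end{proof}

\subsubsection*{Finding the ball}

Let $R(s)$ be the minimax risk in $\mathcal E_s$. A fair choice between $\emptyset$ and the whole space shows that $R(s)\leq1/2$.

\begin{lemma}\label{Global}
There is an estimator in $\mathcal E_{s+2\eps}$ which, for all $G\in\C$ and $x\geq0$, has error at most
\[
(1+\eps)^2\Delta(\kappa_sn_s)+C\eps R(s)+C\eps^{-15}\frac{V+x}{\kappa n}
\]
with probability at least $1-e^{-x}$.
\end{lemma}

\begin{proof}
Let $r=R(s)+V/(\kappa n)\leq3/4$, and work in $\mathcal E_{s+\eps}$. By degrading, compute a preliminary estimator $\check G$ with risk at most $r$. Draw $m=\lceil V/r\rceil$ artificial points from $P$, label them by $\check G$, and apply (F2) to obtain a set $U$. Then run the estimator of Lemma \ref{Local} for the ball of radius $C_2r$ around $U$, on the same observations. If the labels fit no member of $\C$, or if the ball is empty, return $\emptyset$.

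Let $U^*$ be the set that (F2) would return if the artificial points were labeled by $G$. It is independent of the observations. For $C_2$ large enough, $|U^*\triangle G|\leq C_2r$ except with probability $e^{-6V}$. By Lemma \ref{Local} with $x=6V$, the procedure run with $U^*$ therefore has error at most
\[
r'=(1+\eps)\Delta(\kappa_sn_s)+C\eps r+C\eps^{-15}V/(\kappa n),
\]
except with probability $2e^{-6V}$. By Jensen's inequality, $\check G$ and $G$ agree on all artificial points with probability at least $(1-r)^m\geq e^{-2rm}\geq e^{-4V}$. On that event, $U=U^*$. So the actual procedure has error at most $r'$ with probability at least $e^{-4V}-2e^{-6V}\geq e^{-5V}$. Apply Lemma \ref{Boost} with $B=5V$.
\end{proof}

\subsubsection*{End of the proof for estimation}

It suffices to treat small $\eps$. Let $s_0=1$ and $s_i=s_{i-1}-2\eps/i^2$, so that $s_i\geq1-4\eps$. By \eqref{kappas}, $\Delta(\kappa_{s_i}n_{s_i})\leq\Delta^*$, where $\Delta^*=\Delta((1-C\eps)\kappa n)$. Integrating Lemma \ref{Global} with parameter $\eps/i^2$ gives
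\[
R(s_{i-1})\leq(1+\eps)^2\Delta^*+\tfrac12R(s_i)+C_\eps i^{30}V/(\kappa n).
\]
Since $R\leq1$, iteration yields $R(s_1)\leq C\Delta^*+C_\eps V/(\kappa n)$. One more application of Lemma \ref{Global}, at $s=s_1$, gives error at most $(1+C\eps)\Delta^*+C_\eps(V+x)/(\kappa n)$ with probability at least $1-e^{-x}$. Rescaling $\eps$ proves \eqref{dev}.

\subsubsection*{End of the proof for detection}

Fix the null set $K$, and let $k=\lfloor\eps n\rfloor\geq1$. From $n-k$ observations, compute an estimator $\hat G$ satisfying \eqref{dev}. Let $r$ be its error bound at level $x+2$. Using the other $k$ observations, select $\hat K$ from the list $(K,\hat G)$ by Lemma \ref{Select}. Put $a=C(3+x)/(\eps\kappa k)$, and reject $H_0$ when $|\hat K\triangle K|>a$.

The error of the first kind is at most $e^{-x-2}$. For $G\in\C$, we have $|\hat K\triangle G|\leq(1+\eps)r+a$, except with probability $2e^{-x-2}$. On that event the test rejects whenever $|G\triangle K|>(1+\eps)r+2a$. Rescaling $\eps$ proves the second part of Theorem \ref{ThmTest}. \hfill$\blacksquare$

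\subsection{The design (DD), and proof of Corollaries \ref{Cor1} and \ref{Cor2}}\label{Sec:DD}

Given a deterministic design with noise variance $\sigma^2$, consider (RD) with the same $P$, with $Ln$ observations and with variance $L\sigma^2$. The product of sample size and divergence is still $n/(2\sigma^2)$, and $M$ is universal for large $L$. Suppose that a point $x$ occurs $m_x$ times in the fixed design and $N_x$ times in the random one. The law of the counts does not depend on $G$. Given the counts, the label averages are sufficient, independent and Gaussian, with means $\one_G(x)$ and variances $L\sigma^2/N_x$. These variances tend in probability to $\sigma^2/m_x$ as $L\to\infty$. So the Le Cam distance between the two experiments, indexed by all subsets of the design, tends to zero. The losses are bounded, hence $\Rn_n$ and $\gamma_n(h)$ are limits of their counterparts under (RD). This proves both theorems under (DD).

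Corollary \ref{Cor1} follows from the two theorems with $\eps/2$, because $(1+\eps/2)n'\leq(1-\eps/2)n$ and $n'\geq n/3$. The first part of Corollary \ref{Cor2} follows from them with $\eps=1/2$. For the second part, Theorem \ref{ThmEst} gives
\begin{align*}
\Delta((1-\eps)\kappa n)&\leq\Rn_{\lfloor(1-2\eps)n\rfloor}+O(1/n),\\
(1+\eps)\Delta((1+\eps)\kappa n)&\geq\Rn_{\lceil(1+4\eps)n\rceil}-O(1/n).
\end{align*}
Thus both ratios $\Delta((1\pm\eps)\kappa n)/\Rn_n$ approach $1$ as $n\to\infty$ and then $\eps\to0$. Apply Theorem \ref{ThmTest} with $x=\sqrt{n\Rn_n}$. \hfill$\blacksquare$

\subsection{Two bounds on the spread radius}

Let $\mathcal N(h,\eta)$ be the largest cardinality of a subfamily of $\C$ that lies within distance $2h$ of some set and has pairwise distances greater than $\eta h$.

\begin{lemma}\label{DeltaUp}
For $0<\eta<1$, $\ (1-\eta)t\Delta(t)\leq2+\sup_{h\geq1/t}\ln\mathcal N(h,\eta)$.
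\end{lemma}

\begin{proof}
Let $\pi$ be $t$-spread around $K$, with minimal distance $h_0$. We may assume that $(1-\eta)th_0>2$. For some $j\geq0$ and $h=2^jh_0$, the shell $\{h\leq|G\triangle K|<2h\}$ has mass at least $2^{-j-1}$. It is covered by $\mathcal N(h,\eta)$ balls of radius $\eta h$. Take $K'$ in \eqref{spread} to be the center of the ball carrying most of this mass. We get $(1-\eta)th\leq\ln\mathcal N(h,\eta)+(j+2)\ln2$. Finally, $(1-\eta)t(h-h_0)\geq j\ln2$.
\end{proof}

\begin{lemma}\label{DeltaLow}
Let $m\geq3$ and $w=\ln(m-1)$. Consider $k$ groups of $m$ sets, each of measure $w/t$, such that any two of these $km$ sets meet in measure at most $1/(4k^2t)$. Suppose that, for some $K$, we have $K\triangle A\in\C$ whenever $A$ is a union of one set from each group. Then $t\Delta(t)\geq kw-1$.
\end{lemma}

\begin{proof}
Choose one set from each group, uniformly and independently. Their union $A$ satisfies $t|A|\geq kw-1$. Fix a set $S$. In group $i$, let $z_i\geq z_i'$ be the two largest values of $t|S\cap\cdot\,|$. Bonferroni's inequality gives $t|S|\geq\sum_i(z_i+z_i')-1/2$. Put $y_i=e^{z_i-z_i'}\in[1,m-1]$. Since $|A|-|A\triangle S|=2|A\cap S|-|S|$,
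\[
\E e^{t(|A|-|A\triangle S|)}\leq e^{1/2}\prod_{i\leq k}\Big(\frac{y_i}m+\frac{m-1}{my_i}\Big)\leq e^{1/2}<2.
\]
Here each factor is convex in $y_i$ and equals $1$ at both endpoints. So the law of $K\triangle A$ is $t$-spread around $K$.
\end{proof}

\subsection{Proof of Theorem \ref{ThmPoly}}

Constants may now depend on $d,r,\mu$ and $\eta$. Intersections of $r$ half-spaces form a VC class, so it suffices to find the asymptotics of $\Delta$. The statement about vertices follows from the one about facets, because that class contains $\mathcal P_{d+1}$ and is contained in some $\mathcal P_{r'}$.

\subsubsection*{Lower bounds}

Let $\Sigma=\{x\geq0:\sum_ix_i\leq1\}$, and write $x=(x',x_d)$. For the first part we use thin tilted sets. Similar targets are used by Peres and Yang \cite{PY26} to study convex sets that avoid random points. Let $(u,v)\in[0,1/4]^{d-1}\times[0,1/4]$ range over a grid of mesh $\delta=(\ln t)^3/t$, which has $m=t^{d-o(1)}$ points. Put $w=\ln(m-1)$ and $\lambda=d!\,w/t$. For large $t$, the simplices
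\[
\{(x',\lambda x_d+\langle u,x'\rangle+v):x\in\Sigma\}
\]
lie in the cube and have volume $w/t$. Two of them are disjoint if they share $u$. Otherwise they meet in volume at most $2\lambda^2/\delta=o(1/t)$. Lemma \ref{DeltaLow} with $k=1$ and $K=\emptyset$ gives $t\Delta(t)\geq(d-o(1))\ln t$.

For the second part, let $k=r-d-1$ and $b=(\ln\ln t)^2$. Let each of $a_1,\ldots,a_{d-1}$ range over the powers of $1/b$ in $[t^{-1/d},1]$. From these vectors, form $k$ disjoint groups of size $m=(\ln t)^{d-1-o(1)}$. Put $w=\ln(m-1)$, and define $a_d$ by $\prod_{i\leq d}a_i=d!\,w/t$. For large $t$, the corners $\{x\geq0:\sum_ix_i/a_i<1\}$ lie in $\Sigma$ and have volume $w/t$. Two of them meet in volume at most $\prod_i\min(a_i,a_i')\leq d!\,w/(bt)=o(1/t)$. Removing $k$ corners from $\Sigma$ leaves a member of $\mathcal P_r(\mu)$. Lemma \ref{DeltaLow} with $K=\Sigma$ gives $t\Delta(t)\geq(k(d-1)-o(1))\ln\ln t$.

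\subsubsection*{Upper bounds}

Write $L=\ln(e/h)$. By Lemma \ref{DeltaUp} and (F1), it suffices to prove, for small $h$, that
\begin{equation}\label{Ngoal}
\begin{aligned}
\mathcal N(h,\eta)&\leq Ch^{-d}L^{C}&&\text{for }\mathcal P_r,\\
\mathcal N(h,\eta)&\leq CL^{(d-1)(r-d-1)}&&\text{for }\mathcal P_r(\mu).
\end{aligned}
\end{equation}
Call $\{G:F\subseteq G\subseteq F^+\}$ a \emph{bracket} if $|F^+\setminus F|\leq Ch$. By (F1), a bracket contains at most $C$ members of an $\eta h$-separated family. Fix one member $G_0$ of the family. It remains to cover by brackets the polytopes $G$ with $|G\triangle G_0|\leq4h$. Let $C_3$ be a large constant.

\emph{Case $|G_0|\leq C_3h$.} By John's theorem, $G$ lies in a box $\{x:|\langle u_j,x\rangle-v_j|\leq a_j,\ j\leq d\}$, with orthonormal $u_j$. After enlarging the box, we may assume that the $a_j\leq C$ are powers of $2$ with $ch\leq\prod_ja_j\leq Ch$. There are at most $CL^d$ choices for $(a_j)$. Round each $(u_j,v_j)$ to a $ca_j$-net of $\mathbb S^{d-1}\times[-C,C]$ with at most $Ca_j^{-d}$ points, and double $a_j$. The resulting parallelepiped contains $G$ and has volume at most $Ch$. This gives $Ch^{-d}L^d$ brackets, with $F=\emptyset$.

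\emph{Case $|G_0|>C_3h$.} A cap of $G_0$ is its intersection with a half-space. Let $W$ be the union of the caps of volume at most $4h$. The economic cap covering theorem \cite{BL88,Bar07} provides at most $C|W|/h$ caps of volume at most $Ch$, such that every cap of volume at most $4h$ lies in one of them. For a simplex in the cube, $|W|\leq ChL^{d-1}$, by \cite{BL88} and affine invariance. The same bound holds for $G_0$, by triangulating it into a bounded number of simplices. So the covering has at most $CL^{d-1}$ caps.

Write $G=\bigcap_jH_j$, with one half-space for each facet. Each $G_0\setminus H_j$ has volume at most $4h$, so it lies in one of the covering caps. Remove these caps from $G_0$ and take the closure. We obtain a polytope $F\subseteq G\cap G_0$ with at most $2r$ facets, such that $|F|\geq h$ and $|(G\cup G_0)\setminus F|\leq Ch$. There are at most $CL^{r(d-1)}$ possibilities for $F$.

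A point of $G$ or $G_0$ at height $y$ above a facet of $F$ of area $a$ spans with that facet a pyramid of volume $ay/d$ outside $F$. Hence $y\leq Ch/a$. Push each facet of $F$ outward by this amount, to obtain a polytope $F^+\supseteq G\cup G_0$. The mixed volume of $d-1$ copies of $F$ and one copy of $F^+$ is at most $|F|+Ch$. Minkowski's first inequality gives $|F|^{d-1}|F^+|\leq(|F|+Ch)^d$, so $|F^+\setminus F|\leq Ch$. Thus $(F,F^+)$ defines a bracket, and the first line of \eqref{Ngoal} follows.

\emph{Improvement on $\mathcal P_r(\mu)$.} For small $h$, only the second case occurs. Let $a_1\geq a_2\geq\cdots$ be the facet areas of $G$, with outer unit normals $n_j$, and choose a unit vector $u$ orthogonal to $n_1,\ldots,n_{d-1}$. The projection of $G$ along $u$ has area at least $\mu/\sqrt d$. Since $\sum_ja_jn_j=0$,
\[
2\mu/\sqrt d\leq\sum_ja_j|\langle n_j,u\rangle|\leq2\sum_{j>d}a_j.
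\]
So $a_{d+1}\geq c$. A point of $G_0$ at height $y$ above one of the $d+1$ largest facets of $G$ spans a pyramid in $F^+\setminus G$, which forces $y\leq Ch$. Also, $G_0$ contains a ball of radius $c$. With the origin at its center, the half-spaces $H_1,\ldots,H_{d+1}$ all contain $(1-Ch)G_0$. We may therefore repeat the construction of $F$, starting from $(1-Ch)G_0$ and removing only the caps for the other facets. There are at most $r-d-1$ of those, which proves the second line of \eqref{Ngoal}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmWorst} and Proposition \ref{PropLevel}}

Let $\C_{k,m}$ consist of the sets formed by one point from each of $k$ disjoint groups of $m$ points. Its VC dimension is at most $k$. If $km\ln(m-1)\leq t$, give each point mass $\ln(m-1)/t$, and put the remaining mass on one extra point. Lemma \ref{DeltaLow} gives
\begin{equation}\label{product}
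t\Delta(t)\geq k\ln(m-1)-1.
\end{equation}

\subsubsection*{Arbitrary classes}

For the lower bound, use \eqref{product} with $k=V$ and $m=\lfloor(t/V)/\ln(t/V)\rfloor$. For the upper bound, (F1) covers $\C$ by $N\leq e(V+1)(2et/V)^V$ balls of radius $V/t$. Taking $K'$ in \eqref{spread} to be the center of the heaviest ball gives $t\Delta(t)\leq V+\ln(2N)\leq V\ln(t/V)+CV$. Apply Theorem \ref{ThmEst}.

\subsubsection*{Half-spaces}

Let $k=\lfloor d/2\rfloor$. On the curve $(u,u^2,\ldots,u^d)$, the inequality $\prod_{i\leq k}(u-u_i)^2\leq0$ is that of a half-space, and it selects exactly $k$ prescribed points. So $\C_{k,m}$ is realized by half-spaces, and \eqref{product} gives the lower bound.

For the upper bound, take a family as in the definition of $\mathcal N(h,\eta)$, with center $K$ and $h\leq1$. By (F1), its log-cardinality is at most $CL$, where $L=\ln(e/h)$ and $C$ depends on $d$ and $\eta$. Draw $m=\lceil C'L/h\rceil$ points from $P$, with $C'$ large. With probability at least $3/4$, all members of the family induce different labelings. With probability at least $1/2$, at least half of them disagree with $K$ on at most $l=8mh$ points. Fix a sample for which both events occur.

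Each labeling is induced by a set $\{x:\langle a,x\rangle\leq\pm1\}$ with no sample point on its boundary, so we may perturb the points into general position. For a fixed sign, agreement with $K$ at one point is a half-space constraint on $a\in\R^d$. In an arrangement of $m$ half-spaces in general position, at most $Cm^{\lfloor d/2\rfloor}(l+1)^{\lceil d/2\rceil}$ vertices violate $l$ or fewer constraints \cite{CS89}. Each cell has a vertex, and each vertex belongs to $2^d$ cells. Hence $\mathcal N(h,\eta)\leq Ch^{-k}L^d$, uniformly in $P$. Lemma \ref{DeltaUp} and Theorem \ref{ThmEst} complete the proof.

\subsubsection*{Proof of Proposition \ref{PropLevel}}

Use $\C_{V,m}$, with $n=\lceil Vm\ln m/(3\kappa)\rceil$ and $t=3\kappa n$. By \eqref{product} and Theorem \ref{ThmEst} with $\eps=1/2$, we have $n\Rn_{2n}/V\to\infty$ whenever $m\to\infty$.

For any null set $K$, flip the labels on $K$. The statistic $\sum_i\psi(Y_i)$, with $\psi$ as in Lemma \ref{Select}, then has mean $n(2|G\triangle K|-1)$. Hoeffding's inequality gives $\gamma_n(h)\leq2e^{-cnh^2}$, with $c$ depending on the noise. Thus
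\[
n\rho_n(e^{-x_V})/V\leq C\sqrt{(1+x_V)\,m\ln m/V}.
\]
This tends to zero if $m=m_V$ grows slowly enough. \hfill$\blacksquare$

\end{document}
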